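\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Intermittent Strategic Cooperation on Graphs:\\
A Short Proof of the Equilibrium Characterization\\
and a Counterexample to Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsf{IC2PP} game of Shedlezki and Agmon, two selfish agents cross a graph and can shorten their delays by meeting at certain nodes. The central theorem about this game characterizes its cooperative Pure Nash Equilibria (PNE) by five structural conditions, when ties are broken in favor of early and continuous cooperation. We derive both directions of that theorem from one short lemma, which bounds the progress of the agent who does \emph{not} deviate. Shedlezki and Agmon also state, as a consequence, that every instance has a PNE. We refute this with a six-node instance. In its place, we prove that every instance has a joint strategy from which no agent can gain more than the largest saving offered by a single node.
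\end{abstract}

\section{Introduction}
Two couriers drive through a district of heavy gates, each to a different address. A gate opens faster when two people push it, so a courier may accept a detour or a wait in order to have company. But a courier who takes the detour depends on the other turning up, and the other may prefer to meet at an earlier gate and then leave. Which pairs of routes survive such temptations?

Shedlezki and Agmon~\cite{SA} formalize this question as the \textbf{Intermittent Strategic Cooperation-Based Two-Agent Path Planning (\textsf{IC2PP})} problem. Their central result~\cite[Theorem~2]{SA} says that, under a tie-breaking rule, a cooperative joint strategy is a PNE exactly when it satisfies five conditions on how the agents join, travel together and part. The proof uses two exchange lemmas, a best-response theorem, a separate argument for sufficiency, and seven arguments by contradiction for necessity.

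We give a shorter proof of the same equivalence, under the same rule (Theorem~\ref{thm:char}). The idea is to watch the clock of the agent whose path is fixed. There is one timetable that this agent cannot beat, whatever its partner does, and the partner can realize it. This yields a single chain of inequalities, and the five conditions can be read off from the equality cases.

Two consequences of the characterization are stated in~\cite{SA}: that a PNE always exists (their Theorem~3), and that a given algorithm enumerates the non-dominated PNEs (their Theorem~4). We do not reprove these, because neither holds as stated. Theorem~\ref{thm:none} gives an instance with no PNE, and adding one edge to it makes the algorithm return a non-equilibrium. We then show that existence does hold up to an additive error, which is at most the saving at a single node (Theorem~\ref{thm:approx}). We do not offer a corrected enumeration algorithm.

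\section{Related Work}
The model and the five conditions are due to~\cite{SA}, which contains the only other proof of the characterization that we know. The shape of a best response (join as early as possible, follow, leave once) is also theirs~\cite[Theorem~1]{SA}. They obtain it by rerouting the deviating agent, in one step under a rationality assumption on the fixed path. Our timetable bound replaces these arguments and needs no such assumption. Our approximate existence proof borrows from~\cite[Lemma~6]{SA} the idea of extending a cooperation segment at both ends. No result of~\cite{SA} is used in our proofs.

Finding an equilibrium by minimizing a suitable function is a standard method, going back to Rosenthal~\cite{Ros}. It applies to cost-sharing network games~\cite{Ans} and to several platooning games~\cite{FJ,JNJM}, where agents also benefit from each other's presence. Timed network games~\cite{AGK} give a general framework in which costs depend on who occupies a node at the same time. In \textsf{IC2PP} the benefit of a meeting is itself time, so one meeting changes which later meetings are possible.

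\section{\textsf{IC2PP}: Problem Definition}
\begin{tcolorbox}
Agents $a_1$ and $a_2$ leave nodes $s_1$ and $s_2$ at time $0$. Each $a_i$ commits in advance to a path to its target $g_i$, together with the places where it will wait for the other, and wants to arrive as early as possible.
\end{tcolorbox}

The graph $G=(V,E)$ is finite, connected and undirected. An edge $uv$ takes time $\tau_{uv}>0$. A node $v$ has a solo delay $\tau^1_v$ and a cooperative delay $\tau^2_v$, where $\tau^1_v\ge\tau^2_v\ge0$. Put $\omega_v=\tau^1_v-\tau^2_v$. The \emph{cooperation nodes} are $V_C=\{v:\omega_v>0\}$.

A path has at least one edge and may repeat nodes. Delays, and hence cooperation, occur only at its interior entries, which we call \emph{visits}. A \emph{strategy} $\pi^i$ is a path from $s_i$ to $g_i$ in which some visits to cooperation nodes are \emph{marked} for waiting.

An agent that begins a visit to $v\in V_C$ at time $t$ is \emph{available} there during $[t,t+\omega_v]$ if the visit is unmarked, and during $[t,\infty)$ if it is marked. At the first moment $t'$ at which both agents are available at $v$, they \emph{cooperate}: their availability ends, and both leave at $t'+\tau^2_v$. A visit without cooperation lasts $\tau^1_v$ if it is unmarked, and forever if it is marked.\footnote{These are the rules of~\cite[Section~3]{SA} in chronological form, which settles how repeated nodes and endpoints are treated. We take waiting to be for the purpose of cooperation, as the independent joining segments of~\cite{SA} presuppose. To allow a rendezvous at any node and count it as cooperation, put $V_C=V$; our proofs never use $\omega_v>0$.} We use three immediate consequences throughout:
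\begin{itemize}
\item every visit to $v$ lasts at least $\tau^2_v$;
\item a visit without cooperation lasts at least $\tau^1_v$;
\item an unmarked visit lasts at most $\tau^1_v$.
\end{itemize}

We always write $a_j$ for the agent other than $a_i$. The \emph{path time} $T(\pi^i\mid\pi^j)$ is the time at which $a_i$ completes its path. The \emph{independent time} $T(\pi)$ of a path is the sum of its edge times and of the solo delays of its visits. An unmarked path from $u$ to $v$ of least independent time is a \emph{shortest independent path}, $SIP_{u,v}$. We abbreviate
\[
\alpha_i(v)=T(SIP_{s_i,v}),\qquad \beta_i(v)=T(SIP_{v,g_i}),\qquad L_i=T(SIP_{s_i,g_i}).
\]
Thus $SIP_{s_i,g_i}$ guarantees $a_i$ a path time of at most $L_i$, and without cooperation $a_i$ cannot do better.

A joint strategy is a \emph{PNE} if neither agent can lower its path time by changing only its own strategy. It is \emph{cooperative} if the agents cooperate at least once. The cooperation is \emph{continuous} if the two paths coincide from the first cooperation to the last.

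The characterization in~\cite{SA} assumes the following \emph{tie-breaking rule}. Among strategies of equal path time, an agent prefers an earlier first cooperation (none counts as latest), and then prefers continuous cooperation. We use this rule in Theorem~\ref{thm:char} only.

\section{PNE Properties in \textsf{IC2PP}}
Consider a cooperative joint strategy. Let $c_s$ and $c_d$ be the visits at which the first and the last cooperation occur. They cut each path into a joining, a cooperation and a departure segment. We recall the notions that~\cite{SA} attaches to these segments, prove our lemma, and deduce the characterization.

\subsection{Joining segment}
Let $J^i$ be the part of $\pi^i$ from $s_i$ to $c_s$.

\begin{definition}
The segment $J^j$ is \emph{non-cooperative} if $\alpha_i(c)>T(J^j_{s_j,c})+\omega_c$ for each of its visits to a cooperation node $c$ before $c_s$, where $J^j_{s_j,c}$ is the prefix ending at that visit. The segments $J^1,J^2$ are \emph{mutually robust} if, for $i=1,2$, the inequality $T(J^i)>T(J^j)$ implies $T(J^i)=\alpha_i(c_s)$.
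\end{definition}

\subsection{Cooperation and departure segments}
\begin{definition}\label{def:dep}
Let $v$ be a visit of $\pi^j$ at or after $c_s$. Its \emph{departure cost} for $a_i$ is the time needed to follow $\pi^j$ from $c_s$ and leave $v$, with cooperative delays throughout, plus $\beta_i(v)$. An \emph{optimal departure} along a part of $\pi^j$ is a visit in that part of least departure cost. A continuous cooperation segment is \emph{stable} if $c_d$ is an optimal departure along it for both agents.
\end{definition}

\subsection{Best Response}\label{sec:br}
Fix any strategy $\pi^j=(q_0,\dots,q_n)$, and let $t_r=T(q_0,\dots,q_r)$. Call a position $0<r<n$ \emph{accessible} if $q_r\in V_C$ and either this visit is marked or $\alpha_i(q_r)\le t_r+\omega_{q_r}$. Let $e$ be the first accessible position. Define the \emph{timetable}
\[
\sigma=\max\{\alpha_i(q_e),t_e\},\qquad
\theta_e=\sigma+\tau^2_{q_e},\qquad
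\theta_r=\theta_{r-1}+\tau_{q_{r-1}q_r}+\tau^2_{q_r}\quad(e<r<n),
\]
and put
\[
f(r)=\theta_r+\beta_i(q_r),\qquad f^*=\min_{e\le r<n}f(r).
\]
If no position is accessible, put $f^*=\infty$. By the definition of accessibility,
\begin{equation}\label{eq:unmarked}
\theta_e\le t_e+\tau^1_{q_e}\qquad\text{if position $e$ is unmarked.}
\end{equation}

\begin{lemma}[Timetable]\label{lem:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\pi^i$ cooperates with $\pi^j$. Then $e$ exists, and the first cooperation occurs at a time at least $\sigma$, with equality only if it is at position $e$. If the last cooperation is at position $d$ and ends at time $t$, then
\begin{equation}\label{eq:chain}
T(\pi^i\mid\pi^j)\;\ge\; t+\beta_i(q_d)\;\ge\; f(d)\;\ge\; f^*.
\end{equation}
\item[(b)] If $e$ exists, some response has path time $f^*$, starts cooperating at time $\sigma$, and cooperates continuously.
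\end{enumerate}
In particular, the least path time that $a_i$ can obtain against $\pi^j$ is $\min\{L_i,f^*\}$.
\end{lemma}

\begin{proof}
(a) Until they first cooperate, both agents pay solo delays and pass no mark. So if the first cooperation is at position $r$, then $a_j$ arrives there at $t_r$, and $a_i$ no earlier than $\alpha_i(q_r)$. Hence $r$ is accessible and $r\ge e$. If $r=e$, the cooperation occurs at a time at least $\sigma$, and $a_j$ leaves no earlier than $\theta_e$. If $r>e$, then $a_j$ passes position $e$ alone, so that position is unmarked. By~\eqref{eq:unmarked}, $a_j$ again leaves it no earlier than $\theta_e$, and the first cooperation comes strictly after $\sigma$.

Every later visit lasts at least its cooperative delay, so $a_j$ leaves each position $k\ge e$ no earlier than $\theta_k$. Thus $t\ge\theta_d$. After time $t$, agent $a_i$ has no help and needs at least $\beta_i(q_d)$ to finish. This proves~\eqref{eq:chain}.

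(b) Let $k$ be the largest minimizer of $f$. Let $a_i$ take $SIP_{s_i,q_e}$, mark $q_e$, follow $\pi^j$ to position $k$, and finish along $SIP_{q_k,g_i}$. By (a) there is no cooperation before time $\sigma$, and at that time both agents are available at $q_e$. They cooperate, move together, and leave $q_k$ at $\theta_k$. The path time is therefore at most $f(k)=f^*$, and equals $f^*$ by~\eqref{eq:chain}. If the last cooperation were at a position $d>k$, then~\eqref{eq:chain} would give a path time of at least $f(d)>f^*$. So the cooperation is continuous.
\end{proof}

\subsection{Full Path Equilibrium Cooperation}
\begin{definition}[{\cite[Definition~5]{SA}}]
A cooperative joint strategy is an \emph{Equilibrium Cooperation Joint Strategy (ECJS)} if the following hold.
\begin{enumerate}
\item The cooperation is continuous, and its segment is stable.
\item The joining segments are non-cooperative and mutually robust.
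\item For $i=1,2$, the visit $c_d$ is an optimal departure for $a_i$ along the whole of $\pi^j$ from $c_s$ on.
\item For $i=1,2$, the departure segment of $a_i$ is a shortest independent path from $c_d$ to $g_i$.
\item For $i=1,2$, we have $T(\pi^i\mid\pi^j)\le L_i$.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{SA}}]\label{thm:char}
Under the tie-breaking rule, a cooperative joint strategy is a PNE if and only if it is an ECJS.
\end{theorem}

\begin{proof}
Fix $i$, and let $p$ and $d$ be the positions of $c_s$ and $c_d$ on $\pi^j$. If $f^*>L_i$, then $SIP_{s_i,g_i}$ beats $\pi^i$, by~\eqref{eq:chain}. If $f^*\le L_i$, the response of Lemma~\ref{lem:main}(b) is optimal in path time and in both tie-breakers at once. So $\pi^i$ is a best response if and only if
\begin{center}
(A) cooperation starts at time $\sigma$,\qquad (B) it is continuous,\qquad (C) $T(\pi^i\mid\pi^j)=f^*\le L_i$.
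\end{center}

By Lemma~\ref{lem:main}(a), statement (A) holds if and only if
\[
p=e\qquad\text{and}\qquad \max\{T(J^i),T(J^j)\}=\max\{\alpha_i(c_s),T(J^j)\}.
\]
No position before $p$ is marked, so the first equation says that $J^j$ is non-cooperative. Since $\alpha_i(c_s)\le T(J^i)$, the second says that $T(J^i)>T(J^j)$ implies $T(J^i)=\alpha_i(c_s)$. Hence (A), for both agents, is Condition~2.

Given (A) and (B), the agents leave $c_d$ at time $\theta_d$, so the middle inequality of~\eqref{eq:chain} is tight. The first is tight exactly when Condition~4 holds for $a_i$. The last is tight exactly when Condition~3 holds for $a_i$, because $f$ differs from the departure cost by a constant. Hence (C), for both agents, amounts to Conditions 3, 4 and~5.

Finally, (B) is the first half of Condition~1, and the second half follows from Condition~3.
\end{proof}

In~\cite{SA}, departure points are compared by the time actually realized, which may include an unplanned cooperation on the way to $g_i$. This defines the same set of ECJS as Definition~\ref{def:dep}. Indeed, assume (A), (B) and Condition~4. The time realized by departing at position $r$ lies in $[f^*,f(r)]$, and it equals $f(d)$ when $r=d$. So under either reading, Condition~3 says that $f(d)=f^*$, and it implies stability.

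\section{PNE Existence}
From now on, agents compare path times only. A tie-breaking rule can only remove equilibria, so the negative result below also holds with one.

\subsection{An Instance Without a PNE}
\begin{figure}[ht]
\centering
\begin{minipage}{0.42\linewidth}
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt},
  w/.style={fill=white,inner sep=2pt,font=\small}]
\node[v,fill=gray!25] (u) at (0,0) {$u$};
\node[v,fill=gray!25] (c) at (4.4,0) {$c$};
\node[v] (s1) at (0,2.2) {$s_1$};
\node[v] (g1) at (4.4,2.2) {$g_1$};
\node[v] (s2) at (2.2,-1.2) {$s_2$};
\node[v] (g2) at (2.2,1.2) {$g_2$};
\draw (s1)--node[w]{26}(g1);
\draw (s1)--node[w]{10}(u);
\draw (u)--node[w]{1}(c);
\draw (c)--node[w]{10}(g1);
\draw (s2)--node[w]{13}(u);
\draw (s2)--node[w]{12}(c);
\draw (u)--node[w]{10}(g2);
\draw (c)--node[w]{10}(g2);
\end{tikzpicture}
\end{minipage}
\begin{minipage}{0.5\linewidth}
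\centering
\begin{tabular}{lcc}
\toprule
 & $(s_2,c,g_2)$ & $(s_2,u,g_2)$\\
\midrule
$(s_1,g_1)$ & $26,\ 26$ & $26,\ 27$\\
$(s_1,u,c,g_1)$ & $25,\ 25$ & $28,\ 23$\\
\bottomrule
\end{tabular}
\end{minipage}
\caption{Edge labels are travel times. Nodes $u$ and $c$ have $\tau^1=4$ and $\tau^2=0$, and all other delays are $0$. The table lists the path times of $a_1$ and $a_2$ for four joint strategies, which form a cycle of profitable deviations.}
\label{fig:none}
\end{figure}

\begin{theorem}\label{thm:none}
The instance of Figure~\ref{fig:none} has no PNE.
\end{theorem}

\begin{proof}
Suppose that $(\pi^1,\pi^2)$ is a PNE, with path times $T_1$ and $T_2$. The edge $s_1g_1$ guarantees $T_1\le26$. We distinguish two cases by the first edge of $\pi^1$.

\emph{The first edge is $s_1g_1$.} Then $\pi^1=(s_1,g_1)$, and no cooperation is possible. Alone, $a_2$ ends its first visit no earlier than time $16$ if it is to $c$, or $17$ if it is to $u$. Each edge into $g_2$ takes $10$, so its best response is $\pi^2=(s_2,c,g_2)$. It is then available at $c$ during $[12,16]$. By switching to $(s_1,u,c,g_1)$, agent $a_1$ reaches $c$ at time $15$, cooperates, and finishes at $25<26$, a contradiction.

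\emph{The first edge is $s_1u$.} Then $a_1$ reaches $u$ at time $10$, and $a_2$ can still cooperate with it there at time $13$. So $(s_2,u,g_2)$ would take $a_2$ time $23$, and hence $T_2\le23$. Agent $a_2$ cannot reach $u$ before time $13$. So $a_1$ does not leave $u$ before $13$, and does not reach $c$ before $14$. If $a_2$ visited $c$, it would leave no earlier than $14$ with cooperation, or $16$ without, giving $T_2\ge24$. Thus $\pi^2$ avoids $c$. Since $T_1\le26$, the last edge of $\pi^1$ is $cg_1$, and $a_1$ passes $c$ alone. Therefore $T_1\ge14+4+10=28$, a contradiction.
\end{proof}

The example does not depend on boundary conventions. All deviations used are simple unmarked paths, their meetings fall strictly inside the availability windows, and no start or target is a cooperation node.

\paragraph{The gap in the earlier argument.}
Theorem~\ref{thm:none} contradicts Theorem~3 and Lemma~6 of~\cite{SA}. The joint strategy with times $(25,25)$ satisfies the hypotheses of that lemma, with $c_s=c_d=c$. The proof in~\cite[Appendix~D]{SA} extends the cooperation back to $u$ and asserts that $(u,c)$ is stable. But $a_2$ gets $23$ by leaving at $u$, and $24$ by staying. The faulty step bounds the original path time of $a_2$, here $25$, from below by its solo departure time from $u$ plus its cooperative time onward, here $17+11$. This bound can fail when the agent reaches $u$ later than its partner.

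\paragraph{The enumeration algorithm.}
Algorithms~3 and~4 of~\cite{SA} join the agents along shortest non-cooperative paths and do not test mutual robustness. Add to Figure~\ref{fig:none} an edge $s_1c$ of time $15.5$. The shortest non-cooperative paths to $c$ are then the edges $s_1c$ and $s_2c$, and no stable segment joins $u$ and $c$ in either direction. The algorithms therefore return $((s_1,c,g_1),(s_2,c,g_2))$, whose path times are both $25.5\le26$. This is not a PNE, since $a_1$ gets $25$ by going through $u$. So the first assertion of~\cite[Theorem~4]{SA} fails as well.

\subsection{Existence Guarantee}
The counterexample relies on an agent that arrives late and still obtains cooperation. Define the \emph{lateness} of an instance as
\[
\lambda=\max\bigl\{\,|\alpha_1(c)-\alpha_2(c)| \;:\; c\in V_C,\ |\alpha_1(c)-\alpha_2(c)|\le\omega_c\,\bigr\},
\]
with $\lambda=0$ if the set is empty. Note that $\lambda\le\max_v(\tau^1_v-\tau^2_v)$.

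\begin{theorem}\label{thm:approx}
Every instance has a joint strategy from which neither agent can unilaterally lower its path time by more than $\lambda$. In particular, a PNE exists if $\lambda=0$.
\end{theorem}

\begin{proof}
A \emph{plan} is a sequence $W=(w_1,\dots,w_m)$ of consecutively adjacent nodes, with $m\ge1$ and $w_1\in V_C$. It induces the joint strategy in which each $a_h$ takes $SIP_{s_h,w_1}$, marks $w_1$, follows $W$, and finishes along $SIP_{w_m,g_h}$. Neither shortest path visits $w_1$ earlier, so the two marked visits meet. The path time of $a_h$ is therefore at most
\[
F_h(W)=\max\{\alpha_1(w_1),\alpha_2(w_1)\}+\sum_{r=1}^{m}\tau^2_{w_r}+\sum_{r=1}^{m-1}\tau_{w_rw_{r+1}}+\beta_h(w_m).
\]
Call $W$ \emph{admissible} if, for $h=1,2$, we have $F_h(W)\le L_h$ and $F_h(W)\le F_h(W')+\lambda$ for every nonempty prefix $W'$ of $W$. Edge times are positive, so there are finitely many admissible plans.

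We use the notation of Section~\ref{sec:br}, and put $f_h(r)=\theta_r+\beta_h(q_r)$, so that $f_i=f$. If $\pi^j$ is a shortest independent path up to position $e$, then $t_e=\alpha_j(q_e)$, and so $f_h(r)=F_h(q_e,\dots,q_r)$. If $\pi^j$ is a shortest independent path from some position on, then $f_j$ is nonincreasing from there, because $\tau^2\le\tau^1$.

\emph{Finding an admissible plan.} If $(SIP_{s_1,g_1},SIP_{s_2,g_2})$ is a PNE, we are done. Otherwise some $a_i$ has $f^*<L_i$ against $\pi^j=SIP_{s_j,g_j}$. Let $k$ minimize $f_i$. The plan $(q_e,\dots,q_k)$ satisfies the requirements for $a_i$ by the choice of $k$. It satisfies those for $a_j$ because $f_j$ is nonincreasing and, by~\eqref{eq:unmarked}, $f_j(e)\le t_e+\tau^1_{q_e}+\beta_j(q_e)=L_j$.

Now choose an admissible plan $W$ minimizing $F_1+F_2$, and let $(\pi^1,\pi^2)$ be the induced joint strategy. Fix either agent $a_i$. By Lemma~\ref{lem:main}, it suffices to prove that $F_i(W)\le f^*+\lambda$. Let $W$ occupy positions $p,\dots,d$ of $\pi^j$. Position $p$ is marked, so $e\le p$.

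\emph{Extending backward.} We claim that, for $h=1,2$,
\begin{equation}\label{eq:back}
f_h(d)\le F_h(W)\qquad\text{and}\qquad f_h(d)\le f_h(r)+\lambda\quad(e\le r\le d).
\end{equation}
Put $\gamma=\max\{\alpha_1(q_p),\alpha_2(q_p)\}+\tau^2_{q_p}-\theta_p$. For $p\le r\le d$ we have $f_h(r)=F_h(q_p,\dots,q_r)-\gamma$, so admissibility gives the second inequality for these $r$. If $e=p$, then $\gamma=0$ and the claim follows.

Otherwise let $e\le r<p$, and let $x=t_r+\tau^1_{q_r}$ be the time at which $a_j$, traveling alone, leaves position $r$. Comparing solo and cooperative delays between $r$ and $p$ gives $t_p+\tau^2_{q_p}-x\ge\theta_p-\theta_r$. As $t_p=\alpha_j(q_p)$, we obtain
\[
\gamma\ge x-\theta_r.
\]
Position $e$ is unmarked, so the case $r=e$ and~\eqref{eq:unmarked} give $\gamma\ge0$. This is the first inequality of~\eqref{eq:back}. Moreover $\alpha_i(q_e)\le\alpha_j(q_e)+\omega_{q_e}$, and hence $\alpha_i(q_e)\le t_e+\lambda$. So either agent, traveling alone through $q_e$, can leave $q_r$ by time $x+\lambda$. Thus $L_h\le x+\lambda+\beta_h(q_r)$, and
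\[
f_h(d)=F_h(W)-\gamma\le L_h-x+\theta_r\le f_h(r)+\lambda.
\]

\emph{Extending forward.} Let $k$ minimize $f_i$ over the positions $d,\dots,n-1$. Since $f_j$ is nonincreasing there, $f_h(k)\le f_h(r)$ for $d\le r\le k$ and both $h$. Together with~\eqref{eq:back}, this shows that $W^*=(q_e,\dots,q_k)$ is admissible and that $F_h(W^*)\le F_h(W)$ for both $h$. By the choice of $W$, both are equalities. Hence $F_i(W)=f_i(k)$, which is at most $f^*+\lambda$ by~\eqref{eq:back} and the choice of $k$.
\end{proof}

For example, a PNE exists whenever $s_1=s_2$. The proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:approx} also remain valid for any availability windows with $0\le\omega_v\le\tau^1_v-\tau^2_v$, the set $V_C$ being unchanged. Taking $\omega_v=0$ gives $\lambda=0$. So a PNE always exists in the modified game in which agents wait only at marked visits.

In the original game, the error term cannot be replaced by $\kappa\lambda$ for any $\kappa<1/3$. In Figure~\ref{fig:none} we have $\lambda=3$ and all finite path times are integers, so by Theorem~\ref{thm:none} some agent can always gain at least $1$.

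\section{Conclusions}
Under the tie-breaking rule of~\cite{SA}, the structure of cooperative equilibria in \textsf{IC2PP} follows from one fact: an agent on a fixed path cannot run ahead of the timetable it would keep if its partner joined it at the first opportunity. This structure does not guarantee that a PNE exists, but the failure is bounded by the lateness $\lambda$. We leave open the best constant in Theorem~\ref{thm:approx}, which lies between $1/3$ and $1$, and the complexity of deciding whether a given instance has a PNE.

\end{document}
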